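# On the Valid Postulates of Update Sequences Based on Causal Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine which belief change postulates hold when finite propositional logic programs are updated by causal rejection. Eiter, Fink, Sabbatini, and Tompits tested such postulates one at a time. We treat simultaneously all postulates built from program variables, union, sequencing, and statements about answer sets, without reference to the shape of rules.

For update answer sets, six laws imply every valid postulate, and every finite behavior obeying them is realized by programs. As a by-product, the orders of a set of updates that yield a given answer set, if there are any, form an antimatroid, and every antimatroid occurs. Three subsets of the laws are complete for justified updates, dynamic stable models, and refined dynamic stable models. In all four cases, validity of postulates is coNP-complete. For minimal and strictly minimal answer sets, no set of postulates with boundedly many update sequences each is complete, and validity is 2EXPTIME-complete. Hardness holds already for sequences of length two.

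## 1 Introduction

### 1.1 Motivation and Context

When a knowledge base is a logic program, new rules may contradict old ones. The *causal rejection principle* gives up a rule only if a more recent applicable rule has the opposite head. It underlies justified updates (Leite & Pereira, 1997), dynamic logic programming and its refinement (Alferes et al., 2000, 2005), and the update answer sets of Eiter, Fink, Sabbatini, and Tompits (2002), henceforth EFST.

To understand the principle, EFST adapted about thirty postulates from belief change and nonmonotonic reasoning, and supplied a proof or a counterexample for each. Most of them fail. Later work has extended the list and used it to compare semantics (Osorio & Cuevas, 2007; Delgrande et al., 2007; Leite & Slota, 2023).

A list cannot tell us whether something has been overlooked. We therefore ask: *what are all the postulates that causal rejection satisfies?* Do they follow from a few laws? Can an algorithm fill in the tables of EFST, including any further row of the same kind? And what happens when minimality of change is added, as EFST propose? To our knowledge, these questions have not been considered.

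### 1.2 Main Contributions

We fix a language that covers the postulates tabulated by EFST, and interpret it over finite propositional programs with arbitrarily many atoms. Our results for this language are as follows.

(1) Six laws are sound and complete for update answer sets (Theorem 1). Each instance needed mentions at most three update sequences. The proof describes exactly how answer sets can depend on the selection, order, and grouping of updates.

(2) For minimal and strictly minimal answer sets, no bound on the number of sequences per postulate permits a complete axiomatization (Theorem 2).

(3) Validity is coNP-complete for update answer sets (Theorem 3) and 2EXPTIME-complete for both minimal semantics (Theorem 4). EFST showed that minimality adds one level of the polynomial hierarchy to reasoning about given programs. Its cost for reasoning about all programs is thus far greater.

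(4) We completely axiomatize three further causal rejection semantics (Theorem 5). The four theories are pairwise different, although EFST observed the same pattern of successes and failures for their semantics and for dynamic logic programming.

### 1.3 Structure of the Paper

Section 2 recalls the semantics, and Section 3 defines postulates. Section 4 proves completeness. Section 5 treats minimality, Section 6 complexity, and Section 7 other approaches. Section 8 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

Until Section 7, a *program* is a finite propositional extended logic program (ELP), possibly with constraints. An *interpretation* $S$ is a consistent set of literals. A rule is *applicable* if its body is true in $S$. An applicable rule is *supporting* if its head is in $S$, and *violated* otherwise. We write $V(S,P)$ for the set of rules of $P$ violated by $S$.

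Let $\mathbf P=(P_1,\dots,P_n)$ be an update sequence. Copies of a rule in different $P_i$ count as different occurrences. By downward recursion, $Rej_i(S,\mathbf P)$ consists of the applicable rules of $P_i$ for which some $P_j$, $j>i$, has an applicable rule outside $Rej_j(S,\mathbf P)$ with the complementary head. The union of these sets is $Rej(S,\mathbf P)$. Then $S$ is an *update answer set*, written $S\in\mathcal U(\mathbf P)$, if it is an answer set of the unrejected rules (EFST, Theorem 4).

Such an $S$ is *minimal* if no $S'\in\mathcal U(\mathbf P)$ has $Rej(S',\mathbf P)\subsetneq Rej(S,\mathbf P)$. It is *strictly minimal* if there are no $S'\in\mathcal U(\mathbf P)$ and $i$ with $Rej_i(S',\mathbf P)\subsetneq Rej_i(S,\mathbf P)$ and equality at all $j>i$.

A violated occurrence is *overridden* if a later program contains a supporting rule with the complementary head. A set of supporting rules *generates* $S$ if $S$ is the least set closed under them, ignoring default literals in their bodies.

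**Lemma 1.** *$S\in\mathcal U(\mathbf P)$ iff*

*(a) every violated occurrence is overridden, and*

*(b) the supporting rules of $\mathbf P$ generate $S$.*

*In this case, the rejected occurrences are exactly the violated ones.*

*Proof.* If $S\in\mathcal U(\mathbf P)$, all unrejected occurrences are true in $S$. So violated occurrences are rejected, and rejected ones are violated and overridden. Conversely, assume (a). Downward induction shows that $Rej_i(S,\mathbf P)=V(S,P_i)$, because the unrejected applicable rules of later programs are the supporting ones. In either case, $S$ is a model of the unrejected rules, and it is the least model of their reduct iff (b) holds. ∎

Over a finite alphabet containing all atoms in use, $Bel(\mathcal I)$ is the set of rules true in all members of a set $\mathcal I$ of interpretations, and $Bel(\mathbf P)=Bel(\mathcal U(\mathbf P))$. Let $\delta_S$ be a rule body true in $S$ only.

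**Lemma 2.** *$Bel(\mathcal I)\subseteq Bel(\mathcal J)$ iff $\mathcal J\subseteq\mathcal I$. The answer sets of $Bel(\mathbf P)\cup Q$ are the $S\in\mathcal U(\mathbf P)$ with $S\models Q$.*

*Proof.* For $S\notin\mathcal I$, the constraint $\leftarrow\delta_S$ is in $Bel(\mathcal I)$. This gives the first claim and one inclusion of the second.

For the other inclusion, note that $\mathcal U(\mathbf P)$ is an antichain. Indeed, suppose $S'\subsetneq S$ are both members. The first rule in the generation of $S$ whose head is outside $S'$ is violated by $S'$. By (a), the complement of its head is in $S'$, so $S$ is inconsistent. Hence, for $L\in S\in\mathcal U(\mathbf P)$, the rule $L\leftarrow\{not\,M\mid M\notin S\}$ is in $Bel(\mathbf P)$. These rules generate $S$. ∎

## 3 A Language for Postulates

Let $X$ be a finite set of *program variables*. A *layer* is a subset of $X$. A *term* is a finite sequence of layers, not all empty. An *assignment* gives each $x\in X$ a program $P_x$. A layer then denotes the union of its programs, and a term denotes an update sequence. We write $x$ for the layer $\{x\}$.

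**Definition 1.** A *condition* is a Boolean combination of atoms $x$, read "$S$ is a model of $P_x$", and $[\tau]$, read "$S$ is an answer set of the term $\tau$". A *claim* $\sigma\Vdash\varphi$ says that every answer set $S$ of $\sigma$ satisfies the condition $\varphi$. A *postulate* is a Boolean combination of claims. Its *width* is the number of distinct terms in it. It is *valid* if it is true under every assignment.

Lemma 2 gives the following dictionary.

| Statement in EFST | Postulate |
|---|---|
| $P_x\subseteq Bel(\sigma)$ | $\sigma\Vdash x$ |
| $Bel(\sigma)\subseteq Bel(\tau)$ | $\tau\Vdash[\sigma]$ |
| $\sigma$ is unsatisfiable | $\sigma\Vdash\bot$ |
| no answer set of $\sigma$ is a model of $P_x$ | $\sigma\Vdash\neg x$ |
| $Bel(\tau)\subseteq Bel(Bel(\sigma)\cup P_x)$ | $\sigma\Vdash x\to[\tau]$ |
| $Bel(Bel(\sigma)\cup P_x)\subseteq Bel(\tau)$ | $\tau\Vdash[\sigma]\wedge x$ |

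Thus every entry of their Tables 1–3 is a family of postulates, with two exceptions: (K1) is a convention, and (I3) is a special case of "if $(\sigma,x)\Vdash y$, then $\sigma\Vdash x\to y$". Properties that mention alphabets, tautological rules, or the compilation into a single program are outside the language.

The entries contain a symbol $\mathbf P$ for an arbitrary sequence. For update answer sets it can be treated as one variable, by a form of condensing (cf. Slota & Leite, 2017). Let $Q$ contain the constraints of $\mathbf P$, the rule $L\leftarrow B,not\,\neg L$ for each rule $L\leftarrow B$ of $\mathbf P$, and $L\leftarrow\delta_S$ whenever $S$ violates an occurrence with head $L$ that is not overridden within $\mathbf P$. In each interpretation, $Q$ and $\mathbf P$ have the same supporting rules up to default literals, and leave the same heads to be overridden. By Lemma 1, they are interchangeable inside any sequence.

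To speak of completeness, we need models that do not presuppose programs.

**Definition 2.** A *profile* is a pair $(I,\Gamma)$, where $I\subseteq X$ and $\Gamma$ is a set of terms. It makes $x$ true iff $x\in I$, and $[\tau]$ true iff $\tau\in\Gamma$. A *structure* is a finite family of profiles. It satisfies $\sigma\Vdash\varphi$ if each of its profiles satisfies $[\sigma]\to\varphi$. A postulate *follows from* others if it holds in every structure satisfying them.

Under an assignment, each interpretation $S$ has the profile
$$\big(\{x\mid S\models P_x\},\ \{\sigma\mid S\in\mathcal U(\sigma)\}\big).$$

Let $var(\sigma)$ be the set of variables in $\sigma$. Let $tm_\sigma(x)$ be the index of the last layer containing $x$, or $0$ if there is none, and put
$$aft_\sigma(x)=\{y\mid tm_\sigma(y)>tm_\sigma(x)\}.$$
In particular, $aft_\sigma(x)=var(\sigma)$ if $x\notin var(\sigma)$. The *normal form* of $\sigma$ keeps only the last occurrence of each variable and then drops empty layers.

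## 4 Complete Principles of Program Updates

### 4.1 The Laws

Below, $s,t$ are layers, commas denote concatenation, and the flanking parts $\sigma,\tau$ may be empty. A law $[\pi]\wedge\varphi\to\psi$ abbreviates the postulate $\pi\Vdash\varphi\to\psi$.

- **Recency.** $[\sigma]\to[\tau]$, if $\sigma$ and $\tau$ have the same normal form.
- **Success.** $[\sigma,t]\to x$, if $x\in t$.
- **Confirmation.** $[\sigma,t,\tau]\wedge x\to[\sigma,t\cup\{x\},\tau]$.
- **Prefix.** $[\sigma]\wedge[\rho]\to[x,\sigma]$, if $x\in var(\rho)$.
- **Splitting.** $[\sigma,s\cup t,\tau]\to[\sigma,s,t,\tau]$.
- **Fusion.** $[\sigma,s,t,\tau]\wedge\bigwedge_{x\in s}[\rho_x]\to[\sigma,s\cup t,\tau]$, if $x\in var(\rho_x)$ and $aft_{\rho_x}(x)\subseteq var(\tau)$ for all $x\in s$.

Prefix says that a program which an answer set tolerates somewhere is harmless as the oldest information. Fusion says that two consecutive updates may be made simultaneous if the subsequent updates are already known to overrule the first.

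**Theorem 1.** *Consider update answer sets of finite propositional ELPs.*

*(i) A structure $(I_d,\Gamma_d)_{d\in D}$ satisfies the six laws iff there are an assignment and distinct interpretations $S_d$ with these profiles, such that no other interpretation is an answer set of any term.*

*(ii) A postulate is valid iff it follows from the six laws.*

*Fusion is needed only for singletons $s$, so instances of width at most three suffice.*

### 4.2 Characterizations

**Definition 3.** A profile $(I,\Gamma)$ is *admissible* if $aft_\tau(x)\ne\emptyset$ for all $\tau\in\Gamma$ and $x\notin I$. Its *closure* $cl(I,\Gamma)$ consists of the terms $\sigma$ such that

(A) each $x\in var(\sigma)\setminus I$ occurs in some member of $\Gamma$ and satisfies $aft_\tau(x)\subseteq aft_\sigma(x)$ for some $\tau\in\Gamma$; and

(B) $var(\tau)\subseteq var(\sigma)$ for some $\tau\in\Gamma$.

The profile is *closed* if it is admissible and $cl(I,\Gamma)=\Gamma$.

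The closure contains $\Gamma$ and is monotone in $\Gamma$.

**Lemma 3.** *The profile of an interpretation $S$ is closed.*

*Proof.* If $x\notin I$ occurs in $\tau\in\Gamma$, a violated rule of $P_x$ is overridden, so $aft_\tau(x)\neq\emptyset$. This gives admissibility.

Let $\sigma\in cl(I,\Gamma)$. Condition (B) gives (b) of Lemma 1. For (a), let $r\in V(S,P_x)$ with $x\in var(\sigma)$. Since $x$ occurs in $\Gamma$, the rule $r$ has a head whose complement $L$ is in $S$. Take $\tau$ as in (A). Then some $P_y$ with $y\in aft_\tau(x)$ has a supporting rule for $L$: apply (a) to $\tau$ if $x\in var(\tau)$, and (b) otherwise. As $y\in aft_\sigma(x)$, this rule overrides every copy of $r$ contributed by $x$ to $\sigma$. ∎

**Lemma 4.** *A profile is closed iff it satisfies the six laws. For the if part, Fusion for singletons suffices.*

*Proof. Only-if part.* Success follows from admissibility. In each other law, the conclusion is in the closure of the premises. The first premise witnesses (B) and the inclusions in (A), except that in Fusion we use $\rho_x$ for $x\in s\setminus var(\tau)$.

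*If part.* Recency and Success give admissibility. Let $\sigma=(t_1,\dots,t_n)$ be in the closure; by Recency we may take it in normal form. Start from the term $\tau$ in (B) and add the missing variables of $\sigma$ by Confirmation or Prefix.

We now put the variables in place from right to left. Suppose $\Gamma$ contains $(\pi,u,t_{i+1},\dots,t_n)$, where $u\subseteq t_i$ and exactly the variables of $\sigma$ occur, each once. Initially $i=n$ and $u=\emptyset$. If $u=t_i$, insert an empty layer before $u$ and decrease $i$. Otherwise pick $x\in t_i\setminus u$.

If $x\in I$, move it into $u$ by Confirmation and Recency. If $x\notin I$, then (A), together with Prefix if necessary, gives $\rho\in\Gamma$ with $x\in var(\rho)$ and $aft_\rho(x)\subseteq t_{i+1}\cup\dots\cup t_n$. Split the layer $s$ containing $x$ into $(s\setminus\{x\},x)$, and use $\rho$ to fuse $x$ with the next layer. Repeat until $x$ reaches $u$.

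In the end, Recency gives $\sigma\in\Gamma$. ∎

We next construct programs with prescribed profiles. For later use, we also prescribe how their sets of violated rules compare.

**Definition 4.** A *frame* is a finite family $(I_d,\Gamma_d)_{d\in D}$ of admissible profiles with a preorder $\le_x$ on $D$ for each $x\in X$. Whenever $x\in I_d$, we require for all $e$ that $d\le_x e$, and that $e\le_x d$ only if $x\in I_e$.

Any admissible profiles form a frame under the *trivial* preorders: $e\le_x d$ iff $e=d$ or $x\in I_e$.

**Lemma 5.** *For every frame there are an assignment and distinct interpretations $S_d$ such that*

1. *$S_d\models P_x$ iff $x\in I_d$;*
2. *$\mathcal U(\sigma)=\{S_d\mid\sigma\in cl(I_d,\Gamma_d)\}$ for every term $\sigma$;*
3. *if $S_d,S_e\in\mathcal U(\sigma)$ and $x\in var(\sigma)$, then $V(S_e,P_x)\subseteq V(S_d,P_x)$ iff $e\le_x d$.*

*Proof.* Take atoms $sel_d$, $goal_d$, and $in_{d,y}$ for $d\in D$ and $y\in X$. Take an atom $p_{d,x,C}$ whenever $x\notin I_d$ and $C\subseteq X$ meets $aft_\tau(x)$ for every $\tau\in\Gamma_d$. By admissibility, $C=X$ qualifies. Put
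$$S_d=\{sel_d,goal_d\}\cup\{in_{d,y}\mid y\in X\}\cup\{p_{e,x,C}\mid e\le_x d\}.$$

Every program contains the constraints $\leftarrow\delta_S$ for all $S$ other than the $S_d$, and the following *common rules*:
$$\begin{array}{ll}
sel_d\leftarrow\{not\,sel_e\mid e\ne d\};&\\
goal_d\leftarrow sel_d,\{in_{d,y}\mid y\in var(\tau)\}&\text{for }\tau\in\Gamma_d;\\
in_{d,y}\leftarrow goal_d&\text{for }y\in X;\\
p_{e,x,C}\leftarrow sel_d&\text{for }e\le_x d,\ e\ne d.
\end{array}$$
In addition, $P_y$ contains
$$\begin{array}{ll}
in_{d,y}\leftarrow sel_d;&\\
p_{d,x,C}\leftarrow sel_d&\text{if }y\in C;\\
\neg p_{d,y,C}\leftarrow p_{d,y,C}&\text{for each atom }p_{d,y,C};\\
\leftarrow sel_d&\text{if }y\notin I_d\text{ and }y\text{ occurs in no member of }\Gamma_d.
\end{array}$$

Apart from the last constraint, the rules of $P_y$ violated by $S_d$ are the $\neg p_{e,y,C}\leftarrow p_{e,y,C}$ with $e\le_y d$. There are none if $y\in I_d$, and the one for $p_{d,y,X}$ is among them otherwise. This proves 1. It also proves 3, since answer sets violate no constraints.

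For 2, every answer set is some $S_d$. Suppose $S_d\in\mathcal U(\sigma)$. Before $goal_d$ is generated, $in_{d,y}$ is available only for $y\in var(\sigma)$, so (B) holds. Let $x\in var(\sigma)\setminus I_d$. By the last constraint, $x$ occurs in $\Gamma_d$. Put $C=X\setminus aft_\sigma(x)$. If $p_{d,x,C}$ existed, the last copy of $\neg p_{d,x,C}\leftarrow p_{d,x,C}$ would not be overridden. Hence $C$ misses some $aft_\tau(x)$, which is (A).

Conversely, assume (A) and (B). For $x\in var(\sigma)\setminus I_d$, the set $aft_\sigma(x)$ is nonempty and meets every $C$ for which $p_{d,x,C}$ exists. So all violated rules are overridden, those with $e\ne d$ by common rules. By (B), we generate $sel_d$, $goal_d$, and all $in_{d,y}$. The $p_{e,x,C}$ with $e\neq d$ follow by common rules. Finally, $p_{d,x,C}$ is generated because, for $\tau$ as in (B), $C$ meets $aft_\tau(x)\subseteq var(\sigma)$. ∎

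*Proof of Theorem 1.* Lemmas 3 and 4 give the if parts of (i) and (ii). If a structure satisfies the laws, its profiles are closed by Lemma 4, and Lemma 5 with the trivial preorders realizes it. The resulting assignment satisfies the same postulates as the structure. ∎

**Example 1.** Postulate (C4) follows from Recency and Confirmation. Postulate (U3) is refuted by the profiles $(\{x\},\{(x)\})$ and $(\{y\},\{(y)\})$, since neither closure contains $(x,y)$. A valid postulate missing from the tables of EFST is
$$[s_1,\dots,s_n]\wedge[t_1,\dots,t_n]\to[s_1\cup t_1,\dots,s_n\cup t_n].$$
That is, a common answer set of two histories survives pooling them. To verify (A) for $x$, use the premise in which $x$ occurs later.

### 4.3 The Order of Updates

Give each $x\in X$ an upward closed family $\mathcal A_x$ of subsets of $X$. Consider the permutations of $X$ in which the set of predecessors of each $x$ belongs to $\mathcal A_x$. If there are any, they are the *basic words of an antimatroid* on $X$; this is one of the standard definitions (Korte et al., 1991).

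**Corollary 1.** *Fix an assignment and an interpretation $S$. The permutations $\sigma$ of $X$ with $S\in\mathcal U(\sigma)$, read from newest to oldest, are the basic words of an antimatroid, unless there are none. Every antimatroid arises in this way.*

*Proof.* Condition (b) does not depend on the order, and (a) requires each $aft_\sigma(x)$ to lie in an upward closed family. Conversely, let $\Gamma$ consist of the reversed basic words, and let $I=\{x\mid\emptyset\in\mathcal A_x\}$. This profile is admissible, and by (A) its closure contains no further permutation. Apply Lemma 5. ∎

## 5 Refined Semantics: Minimal and Strictly Minimal Answer Sets

Let $\mathcal M(\sigma)$ denote either the minimal or the strictly minimal answer sets of $\sigma$, and interpret postulates with $\mathcal M$ in place of $\mathcal U$.

For $W\subseteq X$, write $S'<_W S$ if $V(S',P_x)\subseteq V(S,P_x)$ for all $x\in W$, with at least one proper inclusion. For $\sigma=(t_1,\dots,t_n)$, put
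$$\mathcal W(\sigma)=\begin{cases}\{var(\sigma)\}&\text{for minimality,}\\ \{t_i\cup\dots\cup t_n\mid 1\le i\le n\}&\text{for strict minimality.}\end{cases}$$
Say that $S'$ *beats* $S$ in $\sigma$ if $S'<_W S$ for some $W\in\mathcal W(\sigma)$. By Lemma 1, $\mathcal M(\sigma)$ consists of the members of $\mathcal U(\sigma)$ beaten by no other member. For strict minimality, consider the last layer with a proper inclusion.

Since $\mathcal W(\sigma)$ is a chain, beating is a strict partial order. Hence every member of $\mathcal U(\sigma)\setminus\mathcal M(\sigma)$ is beaten by a member of $\mathcal M(\sigma)$. For terms of length two, the two semantics coincide.

The same definitions apply to a frame, with $\le_x$ in place of inclusion and $\mathcal U(\sigma)=\{d\mid\sigma\in cl(I_d,\Gamma_d)\}$. By Lemma 5, a postulate that fails in a frame is invalid.

**Theorem 2.** *For minimal and for strictly minimal answer sets of finite propositional ELPs, and for every $m$, there is a valid postulate that does not follow from the valid postulates of width at most $m$.*

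*Proof.* Let $N>\max(m,2)$ and $X=\{x,z,y_1,\dots,y_N\}$, with indices modulo $N$. Put $\alpha_i=(x,y_i)$ and $\beta_i=(x,\{y_i,z\})$. Consider the postulate

$(*)$ If $\alpha_i\Vdash z\wedge\neg[\beta_i]$ and $\beta_i\Vdash[\alpha_{i+1}]$ for all $i$, then $\alpha_1\Vdash\bot$.

Assume its premises, and let $S\in\mathcal M(\alpha_i)$. By Confirmation, $S\in\mathcal U(\beta_i)\setminus\mathcal M(\beta_i)$. So some $S'\in\mathcal M(\beta_i)\subseteq\mathcal M(\alpha_{i+1})$ has $V(S',P_x)\subsetneq V(S,P_x)$. This cannot continue forever, so $(*)$ is valid.

Take elements $d_i$ with profiles $(X\setminus\{x\},\{\alpha_i,\beta_{i-1}\})$. Add an element $e$ with $I_e=X$, whose terms are the one-layer terms $(\{y_i,y_j\})$, $i\ne j$. In the frame $F_k$, let $\le_x$ be the linear order with least element $e$ and $d_{i+1}<_x d_i$ for all $i\ne k$. The other preorders relate all pairs.

If $\sigma$ contains no $y_i$, then $\mathcal M(\sigma)=\emptyset$ in every $F_k$. If it contains at least two, then $\mathcal M(\sigma)=\{e\}$ in every $F_k$. If it contains only $y_i$, then $\mathcal U(\sigma)\subseteq\{d_i,d_{i+1}\}$, so $\mathcal M(\sigma)$ is the same in all $F_k$ with $k\neq i$.

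These common values define a structure, with the sets $I_d$ unchanged. On any $m$ terms it agrees with some $F_k$, so it satisfies every valid postulate of width at most $m$. But it has $\mathcal M(\alpha_i)=\{d_i\}$ and $\mathcal M(\beta_i)=\{d_{i+1}\}$, and therefore violates $(*)$. ∎

## 6 Computational Issues

The input to the following problems is a postulate. The programs it speaks about are finite and propositional, but of unbounded size.

**Theorem 3.** *Validity of postulates for update answer sets is coNP-complete.*

*Proof.* Let $\Sigma$ be the set of terms in the postulate. From a refuting assignment, select one witness for each false claim and restrict its profile to $\Sigma$. This gives a refuting structure of polynomial size. By Lemma 3, its profiles $(I,T)$ are admissible and satisfy $T=cl(I,T)\cap\Sigma$, which can be checked in polynomial time. Conversely, Lemma 5 turns any such structure into a refuting assignment.

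For hardness, replace each variable $x$ of a propositional formula by the claim $(x)\Vdash\bot$. These claims can take arbitrary truth values independently. ∎

With minimality, selecting witnesses no longer works. A witness may be non-minimal for another term. It then needs a competitor, which may need competitors of its own.

**Theorem 4.** *For minimal and for strictly minimal answer sets, validity of postulates is 2EXPTIME-complete. Hardness holds even if all terms have length two.*

*Proof.* See Appendices A.1 and A.2. ∎

## 7 Relations to Other Approaches

### 7.1 Justified Updates and Dynamic Logic Programming

Under *justified updates* (JU) of ELPs, an applicable rule is rejected by any later applicable rule with the complementary head, whether or not that rule is itself rejected. This is the set $Rej'$ of EFST; we do not require initial segments to have answer sets. Theorem 5 of the arXiv version of EFST identifies JU with update answer sets, but the two are known to differ (see Slota & Leite, 2017).

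*Dynamic stable models* (DS) are defined for generalized logic programs (GLPs), which allow $not\,A$ in heads and have no strong negation (Alferes et al., 2000). An interpretation contains exactly one of $A$ and $not\,A$, and these count as complementary. The literal $not\,A$ is a *default* if no rule with head $A$ is applicable. Rejection is as for JU, and $S$ must be the closure of the defaults under the unrejected rules, read as Horn clauses. For *refined dynamic stable models* (RD), a rule can also be rejected by one in the same program (Alferes et al., 2005).

**Theorem 5.** *Theorem 1(i), (ii) and Theorem 3 hold for each semantics below, over finite propositional programs, with Recency, Success, Confirmation, and the laws marked "yes". Here Fusion is taken for arbitrary layers $s$. The laws marked "no" are invalid.*

| Semantics | Prefix | Splitting | Fusion |
|---|---|---|---|
| Update answer sets (ELPs) | yes | yes | yes |
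| JU (ELPs) | yes | no | yes |
| DS (GLPs) | no | no | yes |
| RD (GLPs) | no | yes | no |

*Proof.* See Appendix A.3. ∎

**Corollary 2.** *The sets of valid postulates increase strictly from DS to JU to update answer sets. The set for RD is incomparable with those for DS and JU. A postulate is valid for update answer sets iff it follows from the postulates valid for JU together with those valid for RD.*

### 7.2 Further Related Work

Slota and Leite (2014) prove a representation theorem for update operators that obey adapted Katsuno–Mendelzon postulates under strong equivalence. They start from postulates and find the operators, whereas we start from a semantics and find its postulates. Eiter et al. (2005) decide temporal properties of a given evolving knowledge base, rather than properties of all programs.

Our notion of a postulate is modeled on that of Turán and Yaggie (2015), who prove non-characterizability results for classical revision. Cyclic counterexamples to finite characterizations, as in Theorem 2, are known for distance-based revision (Ben-Naim, 2006). Corollary 1 parallels the correspondence between constraint rankings in Optimality Theory and antimatroids (Merchant & Riggle, 2016).

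Two techniques in the appendix have origins elsewhere. Multiplying a graph by a finite group to remove unwanted coincidences is familiar from finite model theory (Otto, 2004). Addressing an exponential tape by choosing one entry from each of $n$ pairs follows the idea of the lower bound for the guarded fragment (Grädel, 1999).

## 8 Conclusion

Within the language of Section 3, the postulates of four causal rejection semantics are now completely known. Their differences come down to three laws about moving and regrouping updates. Adding minimality preserves decidability, but rules out axiomatizations of bounded width and makes the decision problem doubly exponential.

Two issues remain open. One is to find transparent laws of unbounded width for the minimal semantics. The other is to extend the language to properties that mention the shape of rules, such as immunity to tautologies.

## Appendix A: Proofs

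### A.1 Proof of Theorem 4: Membership

Fix a postulate $\Phi$ with set of terms $\Sigma$.

**The game.** A *type* is an admissible profile $(I,T)$ with $T\subseteq\Sigma$. Its *demands* are the terms in $(cl(I,T)\cap\Sigma)\setminus T$. It *falsifies* $\sigma\Vdash\varphi$ if it satisfies $[\sigma]\wedge\neg\varphi$.

A *token* is a tuple $(\sigma,W,Z,b)$ with $\sigma\in\Sigma$, $W\in\mathcal W(\sigma)$, $Z\subseteq W$, and $b\in\{0,1\}$. Informally, it records that the current interpretation is at least as good on $Z$ as some member of $\mathcal M(\sigma)$. The flag $b=1$ means that it would beat that member if it violated nothing in $W\setminus Z$.

A *position* $(I,T,O)$ is a type with a set $O$ of tokens such that, for all $\sigma\in T$ and $W\in\mathcal W(\sigma)$:

(G1) $(\sigma,W,W\setminus I,0)\in O$, and $(\sigma,W,Z,1)\in O$ for all $Z\subsetneq W\setminus I$;

(G2) $(\sigma,W,W\setminus I,1)\notin O$.

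A *move* from $(I,T,O)$ to $(I',T',O')$ carries labels $E\subseteq F\subseteq X\setminus(I\cup I')$ and satisfies:

(G3) $O$ and $O'$ have the same tokens with $Z\subseteq E$;

(G4) if $(\sigma,W,Z,b)\in O$, $Z\subseteq F$, and $Z\not\subseteq E$, then $(\sigma,W,Z,1)\in O'$.

The move *meets* $\sigma$ if $\sigma\in T'$ and, for some $W\in\mathcal W(\sigma)$, the set $Z=W\setminus I'$ satisfies $Z\subseteq F$, and also $Z\ne W\setminus I$ or $Z\not\subseteq E$. It is *$x$-strict* if $x\in F\setminus E$.

In each round, Challenger picks a demand of the current position, and Builder must make a move meeting it. A player who cannot proceed loses. Builder wins an infinite play if, for every $x$, infinitely many $x$-strict moves imply infinitely many moves with $x\notin F$.

We show that $\Phi$ is invalid iff there are truth values for its claims that make it false, and a set $O_0$ of tokens, with the following property:

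> Restrict the game to positions that falsify no true claim and whose tokens with $Z=\emptyset$ are exactly $O_0$. Then each false claim is falsified by a position from which Builder wins.

This gives the bound. The game is a Streett game with doubly exponentially many vertices and $|X|$ pairs. Streett games with $N$ vertices and $k$ pairs can be solved in time $N^{O(k)}k!$ (Piterman & Pnueli, 2006), and the winner has a finite-memory strategy (Gurevich & Harrington, 1982). There are only exponentially many choices of truth values and $O_0$.

**Only-if part.** Take a refuting assignment. For an interpretation $S$, let $I(S)=\{x\mid S\models P_x\}$ and $T(S)=\{\sigma\in\Sigma\mid S\in\mathcal M(\sigma)\}$. Put $(\sigma,W,Z,b)$ into $O(S)$ if there is $R\in\mathcal M(\sigma)$ such that

- $Z\subseteq W\setminus I(R)$ and $V(S,P_x)\subseteq V(R,P_x)$ for all $x\in Z$; and
- $b=1$ exactly if $Z\ne W\setminus I(R)$ or one of these inclusions is proper.

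Taking $R=S$ gives (G1). If (G2) failed, $S$ would beat $R$. The tokens with $Z=\emptyset$ do not depend on $S$; they form $O_0$.

Let $\sigma$ be a demand of $S$. By Lemma 3, $S\in\mathcal U(\sigma)\setminus\mathcal M(\sigma)$. Builder moves to the position of some $S'\in\mathcal M(\sigma)$ that beats $S$. The label $F$ consists of the $x\notin I(S')$ with $V(S',P_x)\subseteq V(S,P_x)$, and $E$ consists of those for which equality holds. This move satisfies (G3) and (G4) and meets $\sigma$. While $x$ stays in $F$, the finite set $V(\cdot,P_x)$ never grows, and it shrinks at each $x$-strict move. So Builder wins.

**If part.** Finite-memory winning strategies from the required positions give a finite graph. Its nodes carry positions, each demand is met by an outgoing edge, and every infinite path satisfies the winning condition. A path with $x\in F$ throughout cannot repeat an $x$-strict edge, since looping would give a losing play.

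Equip the nodes with counters $c_x$, initially $0$. Along an edge, $c_x$ is unchanged if $x\in E$, incremented if $x\in F\setminus E$, and reset to $0$ otherwise. The counters stay bounded, so the reachable nodes with counters form a finite directed multigraph $H$. Let $\mathcal E$ be its edge set.

A *$Z$-walk* may traverse an edge forwards if $Z\subseteq F$, and backwards if $Z\subseteq E$. Along an $\{x\}$-walk, $c_x$ never decreases, and it increases exactly at $x$-strict edges.

Let $q=|\mathcal E|+2$. Let $D$ consist of the pairs $(u,g)$, where $u$ is a node of $H$ and $g\in(\mathbb Z/q)^{\mathcal E}$. Give $(u,g)$ the position and counters of $u$. For each edge $\varepsilon$ from $u$ to $v$ and each $g$, draw an edge with the same labels from $(u,g)$ to $(v,g+1_\varepsilon)$, where $1_\varepsilon$ is the unit vector.

*Claim.* Let $Z\ne\emptyset$. If for each $x\in Z$ there is an $\{x\}$-walk from $(u,g)$ to $(v,h)$, then $H$ has a $Z$-walk from $u$ to $v$.

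To see this, put $f=h-g$. For each of the given walks, $f(\varepsilon)$ is the net number of traversals of $\varepsilon$, modulo $q$. If $f(\varepsilon)\ne0$, all of them use $\varepsilon$, so its labels satisfy $Z\subseteq F$. If moreover some $x\in Z$ is outside $E$, then the $\{x\}$-walk uses $\varepsilon$ forwards and, because of $c_x$, only once. In that case $f(\varepsilon)=1$.

Let $R$ be the set of nodes of $H$ reachable from $u$ by $Z$-walks, and suppose $v\notin R$. Then the net flow of $f$ out of $R$ is $1$ modulo $q$. But no edge with $f(\varepsilon)\ne0$ leaves $R$. Each such edge entering $R$ has $Z\not\subseteq E$, and hence $f(\varepsilon)=1$. So the net flow is $-j$ for some $0\le j\le|\mathcal E|$, which is not $1$ modulo $q$. This proves the claim.

Make $D$ a frame, with the types as profiles, by setting $e\le_x d$ iff $x\in I_e$ or there is an $\{x\}$-walk from $d$ to $e$. An edge with $x\in F$ has $x\notin I$ at both ends, so $\le_x$ is a preorder as required in Definition 4. If $\sigma$ is a demand of $d$, the edge meeting it leads to an element that beats $d$ in $\sigma$. Strictness follows from the counters or from $Z\ne W\setminus I_d$.

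Next, suppose that $\sigma\in T_d\cap T_e$ and $e<_W d$ for some $W\in\mathcal W(\sigma)$. Put $Z=W\setminus I_e$, so that $Z\subseteq W\setminus I_d$. We derive $(\sigma,W,Z,1)\in O_e$, contradicting (G2).

- If $Z=\emptyset$, then $W\setminus I_d\neq\emptyset$. The token is in $O_d$ by (G1), hence in $O_0$ and in $O_e$.
- If $\emptyset\ne Z\subsetneq W\setminus I_d$, the token is in $O_d$. Conditions (G3) and (G4) carry it along the $Z$-walk given by the claim.
- If $\emptyset\ne Z=W\setminus I_d$, then $(\sigma,W,Z,0)\in O_d$. For some $x\in Z$ we have $d\not\le_x e$. The $\{x\}$-walk from $d$ to $e$ is then not reversible, so $c_x(e)>c_x(d)$. Thus the $Z$-walk contains an $x$-strict edge, which sets the flag to $1$.

So, for $\sigma\in\Sigma$, every unbeaten member of $\mathcal U(\sigma)$ has $\sigma\in T$, and no element with $\sigma\in T$ beats another. Hence $\mathcal M(\sigma)=\{d\mid\sigma\in T_d\}$. All claims have the chosen truth values, and $\Phi$ fails in the frame. ∎

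### A.2 Proof of Theorem 4: Hardness

We use an intermediate problem. Let $Y$ be a finite set of *columns*. A *row* is a partial function on $Y$ with arbitrary values, and a *table* is a finite set of rows. Propositional formulas over $Y$ are evaluated on a row by reading $x$ as "$x$ is defined". A *specification* consists of a formula $\varphi_0$, which some row must satisfy, and of requirements of two kinds.

- A *link* $(\varphi,W,\psi)$, with $\varphi\wedge\psi$ unsatisfiable, requires for each $\varphi$-row $d$ a $\psi$-row $e$ with $e|_W\subseteq d|_W$.
- A *key* $(\chi,W)$ forbids $\chi$-rows $d,e$ with $e|_W\subsetneq d|_W$.

**Lemma 6.** *From a specification one can compute in polynomial time a postulate, with terms of length two, that is invalid for $\mathcal M$ iff some table meets the specification.*

*Proof.* Add the vacuous keys $(\top,\emptyset)$ and $(x,\{x\})$ for all $x\in Y$. Use the columns as program variables, together with fresh variables $z,y_\kappa,y_\ell,q_\ell$. For each key $\kappa=(\chi,W)$ and each link $\ell=(\varphi,W,\psi)$, form the terms
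$$\gamma_\kappa=(W,\ y_\kappa),\qquad \alpha_\ell=(W\cup\{q_\ell\},\ y_\ell),\qquad \beta_\ell=(W\cup\{q_\ell\},\ \{y_\ell,z\}).$$
Let $\varphi^*$ result from negating every variable in $\varphi$, so that "defined" becomes "violated". Let $\Theta$ be the conjunction of $z$ and all conditions
$$\chi^*\to[\gamma_\kappa],\qquad \varphi^*\to[\alpha_\ell]\wedge\neg[\beta_\ell],\qquad [\beta_\ell]\to\psi^*.$$
The postulate says: if $\sigma\Vdash\Theta$ for all these terms $\sigma$, then $\gamma_{(\top,\emptyset)}\Vdash\neg\varphi_0^*$.

Suppose an assignment refutes it. For each $S$ in some $\mathcal M(\sigma)$, form the row that maps $x\in Y$ to $V(S,P_x)$ whenever this set is nonempty. Some row satisfies $\varphi_0$. The keys hold because members of $\mathcal M(\gamma_\kappa)$ do not beat one another.

If $S$ gives a $\varphi$-row of the link $\ell$, then $S\in\mathcal U(\beta_\ell)\setminus\mathcal M(\beta_\ell)$ by Confirmation. So $S$ is beaten by some $S'\in\mathcal M(\beta_\ell)$, which gives a $\psi$-row. If $x\in W$ is defined in that row, then $\emptyset\ne V(S',P_x)\subseteq V(S,P_x)$. Both $S$ and $S'$ are then in $\mathcal M(\gamma_{(x,\{x\})})$, so equality holds. Thus the link is met.

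Conversely, turn a table into a frame on its rows. Let $X\setminus I_d$ consist of the columns defined in $d$ and all $q_\ell$. Let $\Gamma_d$ contain $\gamma_\kappa$, $\alpha_\ell$, or $\beta_\ell$ when $d$ satisfies the corresponding $\chi$, $\varphi$, or $\psi$. For a column $x$, put $e\le_x d$ iff $e(x)$ is undefined or equals $d(x)$. Put $e\le_{q_\ell}d$ iff $e=d$, or $e$ is a $\psi$-row and $d$ a $\varphi$-row. The remaining preorders relate all pairs.

By (B) and the fresh variables, the only one of our terms that closure adds is $\beta_\ell$ at the $\varphi$-rows. Hence $\mathcal M(\gamma_\kappa)$ consists of the $\chi$-rows, by the key. The set $\mathcal M(\alpha_\ell)$ consists of the $\varphi$-rows, which are pairwise $\le_{q_\ell}$-incomparable. The set $\mathcal M(\beta_\ell)$ consists of the $\psi$-rows, since these are $\le_{q_\ell}$-minimal and beat the $\varphi$-rows by the link. So the postulate fails. ∎

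We now reduce acceptance by an alternating Turing machine with exponential space, which is 2EXPTIME-hard (Chandra et al., 1981), to the existence of a table.

Assume that all branches halt and that each non-halting configuration has two successors. For an input, choose $n$ of polynomial size so that the head stays inside a tape of $2^n$ cells. Configurations are words over an alphabet $\Delta$, with one *head letter* carrying the state. There are functions $f_1,f_2:\Delta^3\to\Delta$ such that the $h$-th successor of $K$ has the letter $f_h(K(i-1),K(i),K(i+1))$ at address $i$, modulo $2^n$.

**Columns.** There are two *registers* $c_0,c_1$, address columns $U=\{u_{j,b}\mid 1\le j\le n,\ b\in\{0,1\}\}$, and letter columns $w_a$ for $a\in\Delta$. There are also *control bits*, each represented by two columns of which exactly one is defined. They encode a parity $p\in\{0,1\}$, a choice $h\in\{0,1,2\}$, an address $i$, and letters $a_{-1},a_0,a_1,a'$. The intention is that $c_p$ names the current configuration and $c_{1-p}$ its predecessor.

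**Rows.** We use two kinds of rows, both with well-formed control bits.

- In a *work row*, both registers and all of $U$ are defined, and $a'$ is not a rejecting head letter. If $h=0$, then $a'$ is the letter at address $i$ of the initial configuration. Otherwise $a'=f_h(a_{-1},a_0,a_1)$.
- In an *$r$-probe*, $c_r$ is the only defined register. Exactly one of $u_{j,0},u_{j,1}$ is defined for each $j$, which spells the *probed address*. Exactly one $w_a$ is defined, which gives the *probed letter*.

**Specification.** The formula $\varphi_0$ describes work rows with $h=0$. For every $r$ and $a$ there is a key on the $r$-probes with $W=U\cup\{c_r,w_a\}$. The links are as follows.

1. For each $j$, a work row requires a work row with bit $j$ of $i$ flipped. Here $W$ contains $U$, both registers, and the columns for $p$, $h$, and the other bits of $i$.
2. A work row of parity $p$ requires a $p$-probe of address $i$ and letter $a'$. For $k\in\{-1,0,1\}$, it also requires a $(1-p)$-probe of address $i+k$ and letter $a_k$. Here $W$ contains $U$, both registers, and all control columns, so the target formula can refer to the copied control bits.
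3. A work row of parity $p$ whose $a'$ is a universal head letter requires work rows of parity $1-p$ with $h=1$ and with $h=2$. For an existential head letter, it requires one with $h\in\{1,2\}$. Here $W=U\cup\{c_p\}$.

We use separate links for the two values of bit $j$ and of $p$. Then sources and targets are incompatible, and the specification has polynomial size.

**Correctness.** Suppose the machine accepts. Let $\mathcal K$ be the set of reachable configurations from which it accepts. Take all work rows whose registers hold $c_p=K\in\mathcal K$ and $c_{1-p}=K^-\in\mathcal K$, where either $h=0$ and both are initial, or $K$ is the $h$-th successor of $K^-$. Let their letters be $a'=K(i)$ and $a_k=K^-(i+k)$. Add the probes that these rows require, and give all other defined entries one fixed value. The links hold. The keys hold because a probe's register value and address determine its letter.

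Conversely, take a table meeting the specification and fix a $\varphi_0$-row. Keep only the rows whose restriction to $U$ is contained in that of this row. Every link has $U\subseteq W$, so the specification still holds.

Two $r$-probes with the same register value $v$ and the same address now have the same letter. Otherwise they would violate the key for the letter of one of them. Thus the probes define partial words $K_{r,v}$.

Consider a work row $d$ with parity $p$ and choice $h$. By links 1 and 2, both $K(d):=K_{p,d(c_p)}$ and $K_{1-p,d(c_{1-p})}$ are total. The word $K(d)$ has no rejecting head letter. It is the initial configuration if $h=0$, and otherwise it is the image of the second word under $f_h$.

By link 3, the reachable configurations of the form $K(d)$ include both successors of each universal member and one successor of each existential member. They include the initial configuration and no rejecting one. Since all branches halt, the machine accepts.

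As 2EXPTIME is closed under complement, validity is 2EXPTIME-hard. ∎

### A.3 Proof of Theorem 5

Let $\succ$ be $>$ for JU and DS, and $\ge$ for RD. A supporting occurrence in $P_i$ is *blocked* if a violated rule with the complementary head occurs in some $P_j$ with $j\succ i$.

**Answer sets.** In each semantics, $S$ is an answer set iff (a) of Lemma 1 holds and the unblocked supporting occurrences generate $S$. For GLPs, generation starts from the defaults and requires the whole body of a rule.

Indeed, the rejected supporting occurrences are the blocked ones, and (a) ensures that all violated occurrences are rejected. It remains to see that (a) is necessary. In an answer set, a violated occurrence with head $L$ is rejected. For JU and DS, a latest applicable rule with head $L$ or its complement is unrejected. It is therefore supporting and overrides the occurrence. For RD, the complement of $L$ is in $S$ and is not a default. So it heads an unblocked supporting rule, which must be strictly later.

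**Closure.** Modify Definition 3 by requiring of the term $\tau$ in (B) that
$$tm_\sigma(x)\succ tm_\sigma(y)\ \text{ implies }\ tm_\tau(x)\succ tm_\tau(y)\qquad\text{for all }x\notin I,\ y\in var(\tau).\tag{†}$$
For DS and RD, also require $var(\sigma)\subseteq var(\tau)\cup I$ in (B), and $x\in var(\tau)$ in (A).

We establish Lemmas 3, 4, and 5(1, 2) for these closures. The proofs of Theorems 1 and 3 then apply unchanged.

**Lemma 3.** Admissibility and (a) follow as before. By (†), a supporting rule with an unblocked occurrence in $\tau$ has one in $\sigma$. For GLPs, the additional programs in $\sigma$ are true in $S$, so they destroy no default of $\tau$. Hence $S$ is generated in $\sigma$.

**Lemma 4.** A closed profile satisfies the marked laws, with the same witnesses as before. Condition (†) holds because Confirmation only moves or adds a member of $I$, Prefix adds an oldest variable, Fusion creates no new comparison $>$, and Splitting creates no new comparison $\ge$.

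Conversely, assume the laws. Let $\sigma=(t_1,\dots,t_n)$ be in the closure, and let $\tau$ witness (B), both in normal form.

For JU, prefix the variables of $var(\sigma)\setminus(I\cup var(\tau))$ to $\tau$, arranged in nondecreasing order of $tm_\sigma$. For DS there are no such variables. By (†), the resulting term $\pi\in\Gamma$ satisfies
$$tm_\pi(x)\le tm_\pi(y)\ \text{ implies }\ tm_\sigma(x)\le tm_\sigma(y)\qquad\text{for }x\in var(\pi)\setminus I,\ y\in var(\pi).$$
So on variables outside $I$, the function $tm_\sigma$ is constant within each layer of $\pi$ and nondecreasing along $\pi$.

For $i=1,\dots,n$, use Confirmation to insert the layer $t_i\cap I$ directly before the first layer having some $x\notin I$ with $tm_\sigma(x)>i$, or at the end if there is none. By the displayed implication, each old occurrence of a member of $I$ precedes its new one, and Recency deletes it. The term now consists, for each $i$ in turn, of layers partitioning $t_i\setminus I$, followed by $t_i\cap I$. Fuse each such group from right to left. The terms $\rho_x$ come from (A), with Prefix where needed for JU. This gives $\sigma\in\Gamma$.

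For RD, split each layer $s$ of $\tau$ into $s\cap I$, followed by the nonempty sets $(s\setminus I)\cap t_i$ in increasing order of $i$. By (†), the layers of the latter kind are exactly the nonempty sets $t_i\setminus I$, in the correct order. Moreover, an occurrence of $y\in t_i\cap I$ precedes every layer $t_j\setminus I$ with $j\ge i$.

For $i=1,\dots,n$, add $t_i\cap I$ to the layer $t_i\setminus I$ by Confirmation. If that set is empty, use a new layer directly before the next nonempty $t_j\setminus I$, or at the end. Recency gives $\sigma\in\Gamma$.

**Lemma 5.** Use the earlier construction with the trivial preorders. For $y\in X$ and $x\notin I_d$, add an atom $k_{d,y,x}$ to $S_d$. Writing a bar for the complement, add the rules
$$k_{d,y,x}\leftarrow sel_d\ \text{ to }P_y,\qquad \overline{k_{d,y,x}}\leftarrow sel_d\ \text{ to }P_x,\qquad k_{d,y,x}\leftarrow goal_d\ \text{ to all programs.}$$
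To the body of the rule for $goal_d$ belonging to $\tau$, add every $k_{d,y,x}$ with $y\in var(\tau)$ for which $tm_\tau(x)\succ tm_\tau(y)$ fails.

Before $goal_d$ is generated in $\sigma$, the atom $k_{d,y,x}$ is available iff $y\in var(\sigma)$ and $tm_\sigma(x)\succ tm_\sigma(y)$ fails. So the first generation of $goal_d$ tests exactly (B) with (†). Under (A), the last nonempty layer of $\sigma$ is contained in $I_d$. Its common rules are therefore unblocked and override the new violated rules. Once $goal_d$ is available, they generate all the new atoms. The atoms $p_{d,x,C}$ are generated by the overriding rules if $x\in var(\sigma)$, and as before otherwise. This settles JU.

For DS and RD, make three further changes.

- Replace each constraint $\leftarrow B$ by $f\leftarrow B,not\,f$, with a fresh atom $f$. Such a rule is never supporting or overridden.
- Let $C$ range over the sets meeting $aft_\tau(x)$ for those $\tau\in\Gamma_d$ that contain $x$. Make $p_{d,x,C}$ false in $S_d$. Replace its rules by $p_{d,x,C}\leftarrow sel_d$ in $P_x$, and $not\,p_{d,x,C}\leftarrow goal_d$ in each $P_y$ with $y\in C$.
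- To the rule for $goal_d$ belonging to $\tau$, add the body literals $not\,p_{d,x,X}$ for all $x\notin I_d\cup var(\tau)$.

As before, condition (a) for $S_d$ is equivalent to the modified (A). Before $goal_d$ is generated, $not\,p_{d,x,X}$ is available iff it is a default, that is, iff $x\notin var(\sigma)$. This tests $var(\sigma)\subseteq var(\tau)\cup I_d$. Afterwards, each $not\,p_{d,x,C}$ is either a default or generated by an overriding rule. All other negative literals of $S_d$ are defaults.

**Invalid laws.** Splitting fails for JU and DS. The interpretation making $a$ true is an answer set of $(\{a\leftarrow,\ \bar a\leftarrow\},\{a\leftarrow a\})$, but not of $(\{a\leftarrow\},\{\bar a\leftarrow\},\{a\leftarrow a\})$.

Prefix fails for DS and RD. The interpretation $\{b,not\,a\}$ is an answer set of $(\{b\leftarrow\})$ and of $(\{a\leftarrow\},\{not\,a\leftarrow,\ b\leftarrow\})$, but not of $(\{a\leftarrow\},\{b\leftarrow\})$.

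Fusion fails for RD. Let $P=\{not\,a\leftarrow\}$, $Q=\{a\leftarrow,\ b\leftarrow a\}$, and $R=\{a\leftarrow b\}$. Then $\{a,b\}$ is an answer set of $(P,Q,R)$ and of $(\{b\leftarrow\},P,R)$, but not of $(P\cup Q,R)$. ∎
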